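\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ind}{\mathbf{1}}

\title{Local Polynomial Nearest Neighbour Rules:\\ Failure of Universal Consistency, an Exact Criterion and a Remedy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least squares polynomials fitted on nearest neighbours, as in LOESS, are among the most common tools of nonparametric prediction. In degree zero the method is universally consistent, by Stone's theorem of 1977. In higher degree, distribution-free guarantees have been available only for trimmed or constrained variants. We settle the question for the fit itself. Whatever the dimension, the degree $p\geq1$ and the sequence $k\to\infty$ with $k/n\to0$, it is not universally consistent, even in probability. If the degree is even or the dimension is at least two, there is a noiseless classification problem on which the error of the plug-in rule tends to one. We then characterize the covariate distributions for which the method is consistent for all responses and all such sequences. The criterion is a weak doubling property that depends neither on the degree nor on the kernel. Finally, adding the reverse nearest neighbours to the fit restores universal consistency in every degree and dimension, with no trimming and no penalty.
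\end{abstract}

\section{Introduction}

The framework of this article is distribution-free regression. A random pair $(X,Y)$ takes its values in $\R^d\times\R$, the response $Y$ is square integrable, and nothing is assumed about the law $\mu$ of $X$, called the \emph{design}. From independent copies $(X_1,Y_1),\ldots,(X_n,Y_n)$ of this pair, one seeks to recover $m(x)=\E[Y\mid X=x]$. This function minimizes the quadratic risk and, when $Y\in\{0,1\}$, determines the Bayes classifier $\ind\{m>1/2\}$. A method is \emph{universally consistent} if it succeeds asymptotically for every law of $(X,Y)$. That such methods exist was discovered by \citet{stone77}: the average response of the $k=k_n$ nearest neighbours ($k$-NN) converges to $m$ as soon as
\begin{equation}\label{eq:adm}
k_n\to\infty\quad\text{and}\quad k_n/n\to0 .
\end{equation}
For the theory that grew out of this result, see \textit{e.g.} \citet{dgl96} and \citet{gkkw02}, and refer to \citet{cg06} and \citet{gpww26} for metric spaces.

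In practice the average is often replaced by a least squares polynomial, which removes the leading terms of the bias. The local linear version already appears in \citet{stone77}. Such fits form the core of LOESS \citep{cleveland79,cd88} and of locally weighted learning \citep{ams97}. We ask here whether Stone's theorem survives this replacement.

The positive answers in the literature concern modified estimators. \citet{stone77} trims the local linear weights, so that they stay within constant multiples of the averaging weights. \citet{kohler02} works with a bandwidth and constrains the coefficients of the polynomial. Both devices give up the exact reproduction of polynomials. Analyses of the unmodified fit usually assume a density, on $\R^d$ (see \textit{e.g.} \citealp{fg96}) or on a manifold \citep{bl07}. On the negative side, the mean squared error of a local least squares fit can be infinite, see \citet{sg96} and the example of Devroye reported in \citet{gkkw02}. This is caused by rare, nearly degenerate samples. It says nothing about convergence in probability, about the plug-in classifier, or about the estimate clipped to the range of $Y$. To our knowledge, universal consistency in these three senses had remained open.

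We answer in the negative for all three. For any degree $p\geq1$ and any sequence satisfying \eqref{eq:adm}, there is a design on which the estimate diverges in probability, although $m$ is constant. If $p$ is even or $d\geq2$, there is also a problem with zero Bayes risk on which the probability of error tends to one. These limits hold along the whole sequence of sample sizes. They persist when $k$ is chosen from the data between any two given sequences satisfying \eqref{eq:adm}.

We next locate the obstruction exactly. The fit is consistent for all responses and all sequences \eqref{eq:adm} if and only if halving the radius of a typical nearest neighbour ball leaves a non-negligible part of its mass. When this condition fails, no other linear weighting of the $k$ neighbours that reproduces affine functions has this consistency property. The neighbourhood is therefore what must change, and a small change is enough: one adds the sample points that count the query among their own $k$ nearest neighbours. Ordinary least squares on this set is universally consistent. Related neighbourhoods have been used before, namely rank-symmetric ones on the line \citep{yang81} and ones that enclose the query in their convex hull \citep{ggc08}.

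Section~\ref{sec:back} defines the estimators and states the assumptions. The main theorems are given and discussed in Section~\ref{sec:main}, and Section~\ref{sec:app} derives some consequences. Section~\ref{sec:conc} concludes. The proofs, together with an additional result on fixed bandwidths, follow the references.

\section{Background - Least Squares on Nearest Neighbours}\label{sec:back}

We write $\|\cdot\|$ for the Euclidean norm, $\B(x,r)$ for the closed ball and $\#A$ for cardinality. The space $\Pi_p$ of polynomials on $\R^d$ of total degree at most $p$ has dimension $Q=\binom{p+d}{d}$. By convention $0/0=0$. A sequence of integers $1\leq k_n<n$, $n\geq2$, is \emph{admissible} if it satisfies \eqref{eq:adm}. Random variables $\xi_n\in[0,\infty]$ are \emph{bounded in probability} if $\lim_{M\to\infty}\limsup_n\Pb(\xi_n>M)=0$.

\medskip
\noindent{\bf Local polynomial fits.} Given weights $w_1,\ldots,w_n\in[0,1]$ that do not depend on the responses, the estimate at the query point $X$ is
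\begin{equation}\label{eq:fit}
\hat m(X)=\hat P(X),\qquad \hat P\in\operatorname*{arg\,min}_{P\in\Pi_p}\ \sum_{i=1}^n w_i\,(Y_i-P(X_i))^2 .
\end{equation}
We call it \emph{determined} when all minimizers agree at $X$. This happens exactly when
\[
\lambda=\sup_{P\in\Pi_p}\frac{P(X)^2}{\sum_i w_iP(X_i)^2}
\]
is finite. In that case, evaluation at $X$ is represented by some $P^*\in\Pi_p$ for the bilinear form $\sum_iw_iP(X_i)P'(X_i)$, and $\sum_iw_iP^*(X_i)^2=\lambda$. With $W_i=w_iP^*(X_i)$, the normal equations give
\begin{equation}\label{eq:W}
\hat m(X)=\sum_iW_iY_i,\qquad \sum_iW_iP(X_i)=P(X)\ \ \text{for all }P\in\Pi_p,\qquad \sum_iW_i^2\leq\lambda .
\end{equation}
The estimate is \emph{consistent} if, for every $\varepsilon>0$, with probability tending to one it is determined and $|\hat m(X)-m(X)|\leq\varepsilon$. The plug-in classifier is $\hat g(X)=\ind\{\hat m(X)>1/2\}$, with an arbitrary value when $\hat m(X)$ is not determined.

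\medskip
\noindent{\bf Neighbourhoods.} Put $X_0=X$. To break ties, let $U_0,\ldots,U_n$ be independent uniform variables on $[0,1]$, independent of the data, and order the pairs
\[
\Delta_{ij}=\big(\|X_i-X_j\|,\ |U_i-U_j|\big)
\]
lexicographically. For $0\leq i\leq n$, let $N_i$ consist of the $k$ indices $j\in\{0,\ldots,n\}\setminus\{i\}$ with the smallest $\Delta_{ij}$. Let $R_i$ be the distance from $X_i$ to its $(k+1)$-th neighbour. Given a kernel $K$, the \emph{$k$-NN fit} is \eqref{eq:fit} with
\[
w_i=K\big(\|X_i-X\|/R_0\big)\ \text{ for } i\in N_0,\qquad w_i=0\ \text{ otherwise}.
\]
Write $i\sim j$ if $j\in N_i$ or $i\in N_j$. This is the usual symmetric $k$-NN graph. The \emph{symmetrized fit} is \eqref{eq:fit} with $w_i=\ind\{i\sim0\}$. Observe that $0\in N_i$ exactly when the query is closer to $X_i$ than the $k$-th neighbour of $X_i$ within the sample, so that one precomputed threshold per sample point suffices.

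\medskip
\noindent{\bf Assumptions.} The first hypothesis is in force everywhere. It covers the uniform kernel ($a=0$), the Epanechnikov kernel ($a=1$) and the tricube kernel $(1-u^3)^3$ of LOESS ($a=3$).

\begin{assumption}\label{as:K}
The kernel $K:[0,1]\to[0,1]$ is nonincreasing, and there are $a\geq0$ and $\kappa\in(0,1]$ such that $\kappa(1-u)^a\leq K(u)\leq\kappa^{-1}(1-u)^a$ for $0\leq u<1$.
\end{assumption}

The second one bears on the design and is imposed only where stated. For $t\in(0,1)$, the population version of the nearest neighbour radius is $r_t(x)=\min\{r\geq0:\mu(\B(x,r))\geq t\}$.

\begin{assumption}\label{as:D}
The design is doubling in probability, in the sense that
\[
\lim_{\delta\downarrow0}\ \limsup_{t\downarrow0}\ \mu\Big\{x:\ \mu\big(\B(x,r_t(x)/2)\big)<\delta t\Big\}=0 .
\]
\end{assumption}

\section{Main Results - When Is the Fit Consistent?}\label{sec:main}

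We begin with the failure of universal consistency.

\begin{theorem}\label{th:neg}
Let $d\geq1$, $p\geq1$, and let $k_n^-\leq k_n^+$ be admissible sequences. There is a nonatomic design $\mu$ on $[0,1]^d$ for which the $k$-NN fit has the following properties, for every choice of $k\in[k_n^-,k_n^+]$, even one that depends on the sample and on $X$.
\begin{enumerate}
\item[(i)] Let $Y$ be Bernoulli with parameter $\pi\in(0,1)$, independent of $X$. With probability tending to one, the estimate is determined and $|\hat m(X)|\geq n-1$. The error $\Pb(\hat g(X)\neq Y)$ tends to $2\pi(1-\pi)$ if $d=1$ and $p$ is odd, and to $1-2\pi(1-\pi)$ in all other cases.
\item[(ii)] If $d\geq2$ or $p$ is even, there is a Borel function $m:\R^d\to\{0,1\}$ such that, for $Y=m(X)$,
\[
\Pb(\hat g(X)\neq Y)\longrightarrow1 .
\]
\end{enumerate}
\end{theorem}

In (i) the Bayes risk is $\min(\pi,1-\pi)$, which is smaller than both limits unless $\pi=1/2$. In (ii) the Bayes risk is zero, and by Stone's theorem the error of the majority vote among the $k_n^-$ nearest neighbours tends to zero.

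The design is a Cantor-type measure whose pieces sit at very rapidly increasing distances from a common origin. Seen from the query, all $k$ neighbours form one tiny cluster, so the fit extrapolates. For an even degree $q$ on the line, the extrapolated value then points away from the label of the $q$-th neighbour. The next theorem shows that such clusters are the only obstruction.

\begin{theorem}\label{th:char}
Let $p\geq1$ and let $\mu$ be any design on $\R^d$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] Assumption~\ref{as:D} holds.
\item[(ii)] The $k$-NN fit is consistent for every admissible sequence and every square integrable response.
\item[(iii)] For every admissible sequence there are real weights $(W_i)_{i\in N_0}$, functions of $(X_i,U_i)_{0\leq i\leq n}$, with two properties. With probability tending to one, $\sum_iW_iP(X_i)=P(X)$ for all $P\in\Pi_1$. Moreover, $\sum_iW_iY_i\to0$ in probability when $Y$ is standard Gaussian and independent of $X$.
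\end{enumerate}
\end{theorem}

By (iii), no choice of weights on the $k$ nearest neighbours is both universally consistent and exact on affine functions. Our last theorem shows that the two requirements are compatible on the symmetrized neighbourhood. Let $\gamma-2$ be the least number of parts in a partition of $\R^d\setminus\{0\}$ such that any two vectors of the same part make an angle smaller than $\pi/3$.

\begin{theorem}\label{th:sym}
For all $d\geq1$ and $p\geq0$, the symmetrized fit is consistent for every design, every square integrable response and every admissible sequence. It uses at most $(1+\gamma)k$ sample points. In addition, for every design, every $\delta\in(0,1)$ and $2\gamma^2Q/\delta\leq k<n$,
\begin{equation}\label{eq:lev}
\Pb\Big(\lambda\leq\frac{2\gamma^2Q}{\delta k}\Big)\geq1-\delta .
\end{equation}
\end{theorem}

The usual analysis of local polynomials bounds the smallest eigenvalue of the local Gram matrix, which is impossible for an arbitrary design. We control only the leverage of the query point. In global least squares, the leverages sum to at most $Q$ and exchangeability bounds their mean, an argument used for instance by \citet{fw02}. In a local fit each point has its own regression problem, and the argument applies only within groups of points that all use one another. We prove that the symmetric graph can always be partitioned into $O(n/k)$ such groups (Proposition~\ref{pr:clique}). For the $k$-NN fit, Assumption~\ref{as:D} provides such a partition of most of the points. The converse part of Theorem~\ref{th:char} rests on a different count: a set of $n$ points splits into separated parts at only $O(n)$ locations and scales (Proposition~\ref{pr:branch}).

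\section{Applications}\label{sec:app}

\subsection{Regular Designs}

Suppose that $\limsup_{r\downarrow0}\mu(\B(x,2r))/\mu(\B(x,r))<\infty$ for $\mu$-almost every $x$. On the support of $\mu$ we have $r_t(x)\to0$ as $t\downarrow0$, and $t\leq\mu(\B(x,r_t(x)))$. Hence $\liminf_{t\downarrow0}\mu(\B(x,r_t(x)/2))/t>0$ almost everywhere, and Assumption~\ref{as:D} follows from Fatou's lemma. This covers discrete designs and, by the Lebesgue differentiation theorem, all designs with a density on $\R^d$ or on an embedded $C^1$ submanifold. The $k$-NN fit is thus consistent on all of them, with no regularity of the density or of $m$.

\subsection{Classification and Mean Square Convergence}

Let $S$ be the average of the $|Y_i|$ over the neighbourhood, that is, over $N_0$ or over $\{i:i\sim0\}$. Let $\bar m(X)$ be the projection of $\hat m(X)$ on $[-S,S]$, with $\bar m(X)=0$ if the estimate is not determined.

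\begin{corollary}\label{co:L2}
Let $(k_n)$ be admissible. Consider the symmetrized fit under any design, or the $k$-NN fit under Assumption~\ref{as:D}. Then $\E[(\bar m(X)-m(X))^2]\to0$. If $Y\in\{0,1\}$, the error $\Pb(\hat g(X)\neq Y)$ tends to the Bayes risk.
\end{corollary}

\subsection{Rates under Higher Order Smoothness}

Since the symmetrized fit reproduces polynomials, it benefits from smoothness whatever the design.

\begin{corollary}\label{co:rate}
Suppose that $X\in[0,1]^d$, $\operatorname{Var}(Y\mid X)\leq\sigma^2$ and $0<\beta<d/2$. Suppose also that for each $x\in[0,1]^d$ there is $P_x\in\Pi_p$ with $|m(y)-P_x(y)|\leq L\|y-x\|^\beta$ on $[0,1]^d$. If $\delta\in(0,1)$ and $4\gamma^2Q/\delta\leq k<n$, then with probability at least $1-\delta$ the symmetrized fit is determined and
\[
(\hat m(X)-m(X))^2\leq\frac{8\gamma^2Q}{\delta^2}\left(\frac{\sigma^2}{k}+\frac{2d\,(4d)^\beta}{d-2\beta}\,L^2\Big(\frac kn\Big)^{2\beta/d}\right).
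\]
\end{corollary}

Taking $k$ of order $n^{2\beta/(2\beta+d)}$ yields the optimal rate $n^{-\beta/(2\beta+d)}$ of \citet{stone80}, in probability and uniformly over all designs on the cube. The restriction $d>2\beta$ corresponds to the condition $d\geq3$ in the distribution-free bound for $k$-NN averages of Lipschitz functions \citep[Chapter 6]{gkkw02}.

\section{Conclusion}\label{sec:conc}

Stone's theorem does not extend to least squares polynomials on nearest neighbours. It holds precisely for the designs that are doubling in probability, and it holds for all designs once the neighbour relation is made symmetric. Two points are not settled here. For $d=1$ and odd $p$, our counterexample uses label noise, and we do not know whether a noiseless one exists. We have also not studied almost sure convergence of the symmetrized fit.

\section*{Broader Impact}

This work is theoretical. Its counterexamples are singular measures and are not evidence against LOESS on regular data. They do suggest monitoring $\lambda$, which can be computed from the covariates and reveals when a prediction is an extrapolation.

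\section{Technical Proofs}

\subsection{Additional Result - Fixed Bandwidths}

The failure in Theorem~\ref{th:neg} comes from the nearest neighbour radius. With a deterministic radius, the constraints of \citet{kohler02} are not needed for convergence in probability. The case $p=0$ of the next result goes back to \citet{dw80} and \citet{ss80}.

\begin{theorem}\label{th:band}
Let $b=b_n\to0$ with $nb^d\to\infty$. Set $w_i=K(\|X_i-X\|/b)$ if $\|X_i-X\|\leq b$, and $w_i=0$ otherwise. Then the fit \eqref{eq:fit} is consistent for every degree, every design and every square integrable response.
\end{theorem}

\subsection{Auxiliary Results}

We work on the almost sure event that the numbers $|U_i-U_j|$, $i<j$, are positive and distinct. The first lemma is the cone argument of \citet{stone77}, adapted to our tie-breaking rule.

\begin{lemma}\label{le:cone}
For each $i$, the indices other than $i$ can be split into $\gamma$ classes, called the classes of $i$, such that $\Delta_{jl}<\max(\Delta_{ij},\Delta_{il})$ for distinct $j,l$ in the same class. Each index belongs to at most $\gamma k$ of the sets $N_j$.
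\end{lemma}

\begin{proof}
Classify the indices with $X_j\neq X_i$ by the part containing $X_j-X_i$. Two vectors of lengths $u\geq v>0$ in the same part are at squared distance less than $u^2+v^2-uv\leq u^2$. Classify the indices with $X_j=X_i$ by the sign of $U_j-U_i$. This proves the first claim.

Among the indices $j$ of one class such that $i\in N_j$, take the one with the largest $\Delta_{ij}$. Any other such index $l$ satisfies $\Delta_{jl}<\Delta_{ij}$, so it lies in $N_j$, as does $i$. There are thus at most $k$ such indices per class.
\end{proof}

Given sets $A_i\subset\{0,\ldots,n\}\setminus\{i\}$, define the leverages
\[
h_i=\sup_{P\in\Pi_p}\frac{P(X_i)^2}{P(X_i)^2+\sum_{j\in A_i}P(X_j)^2}.
\]

\begin{lemma}\label{le:lev}
If $C\setminus\{i\}\subset A_i$ for every $i\in C$, then $\sum_{i\in C}h_i\leq Q$. If $h_0\leq1/2$ and $w_j\geq w>0$ for all $j\in A_0$, then $\lambda\leq2h_0/w$.
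\end{lemma}

\begin{proof}
For $i\in C$ we have $h_i\leq\sup_PP(X_i)^2/\sum_{j\in C}P(X_j)^2$. This is the $i$-th diagonal entry of the orthogonal projection of $\R^C$ on $\{(P(X_j))_{j\in C}:P\in\Pi_p\}$, whose trace is at most $Q$. The second claim follows from $(1-h_0)P(X)^2\leq h_0\sum_{j\in A_0}P(X_j)^2$.
\end{proof}

Let $\rho$ be a positive function on a set $E\subset\R^d$. A finite sequence $c_1,c_2,\ldots$ in $E$ is \emph{separated} if $\|c_j-c_i\|>\rho(c_i)/8$ whenever $i<j$.

\begin{lemma}\label{le:pack}
For $y\in\R^d$ and $u,v>0$, at most $(1+16v/u)^d$ terms $c$ of a separated sequence satisfy both $\rho(c)\geq u$ and $\|c-y\|\leq v$. If every separated sequence has at most $J$ terms, then $E$ is covered by at most $J$ balls $\B(c,\rho(c)/8)$ with $c\in E$.
\end{lemma}

\begin{proof}
The balls of radius $u/16$ around these terms are disjoint and lie in $\B(y,v+u/16)$, so the first claim follows by comparing volumes. For the second, take a separated sequence of maximal length.
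\end{proof}

\subsection{Intermediary Results}

We first give a version of Stone's criterion suited to least squares. Let $\mathcal G$ be the $\sigma$-field generated by $(X_i,U_i)_{0\leq i\leq n}$. Let $A\subset\{1,\ldots,n\}$ and the weights $w_i$ be $\mathcal G$-measurable, with $w_i=0$ outside $A$. Write $\langle\xi_i\rangle$ for the average of the $\xi_i$ over $i\in A$.

\begin{proposition}\label{pr:stone}
The fit \eqref{eq:fit} is consistent for every square integrable response if
\begin{enumerate}
\item[(a)] $\E\langle g(X_i)\rangle\leq C\,\E g(X)$ for all Borel $g\geq0$, with $C$ independent of $n$ and $g$;
\item[(b)] $\E\langle\ind\{\|X_i-X\|>s\}\rangle\to0$ for every $s>0$;
\item[(c)] $\#A\to\infty$ in probability;
\item[(d)] $\lambda\max(\#A,1)$ is bounded in probability.
\end{enumerate}
\end{proposition}

\begin{proof}
For $f$ continuous with compact support, (a) gives
\[
\E\langle(m(X_i)-m(X))^2\rangle\leq3(C+1)\|m-f\|_{L^2(\mu)}^2+3\,\E\langle(f(X_i)-f(X))^2\rangle .
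\]
The last term tends to zero by (b) and uniform continuity. Since such $f$ are dense in $L^2(\mu)$, the left-hand side tends to zero.

Let $v(x)=\operatorname{Var}(Y\mid X=x)$ and $v_B=v\ind\{v>B\}$. On $\{\lambda<\infty\}$, \eqref{eq:W} and the Cauchy--Schwarz inequality give
\begin{align*}
\E[(\hat m(X)-m(X))^2\mid\mathcal G]&=\sum_iW_i^2v(X_i)+\Big(\sum_iW_i(m(X_i)-m(X))\Big)^2\\
&\leq B\lambda+\lambda\,\#A\,\big\langle v_B(X_i)+(m(X_i)-m(X))^2\big\rangle .
\end{align*}
Let $M,M'\geq1$ and $\mathcal E=\{\#A\geq M',\ \lambda\,\#A\leq M\}$. By Markov's inequality,
\[
\limsup_n\Pb\big(\mathcal E,\ |\hat m(X)-m(X)|>\varepsilon\big)\leq\varepsilon^{-2}\big(BM/M'+MC\,\E v_B(X)\big).
\]
By (c) and (d), $\limsup_n\Pb(\mathcal E^c)$ is bounded by a function of $M$ alone that vanishes as $M\to\infty$. Let $M'$, $B$ and $M$ tend to infinity, in this order.
\end{proof}

\begin{proposition}\label{pr:abc}
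For every design and every admissible sequence, conditions (a), (b) and (c) hold for $A=N_0$ and for $A=\{i:i\sim0\}$.
\end{proposition}

\begin{proof}
In both cases $A\subset\{i:i\sim0\}$, and $k\leq\#A\leq(1+\gamma)k$ by Lemma~\ref{le:cone}. This gives (c). The graph is symmetric and the $n+1$ points are exchangeable, so
\[
\E\sum_{i\sim0}g(X_i)=\E\big[g(X)\,\#\{i:i\sim0\}\big]\leq(1+\gamma)k\,\E g(X),
\]
which gives (a). In the same way, for every Borel $\varphi\geq0$,
\begin{equation}\label{eq:swap}
\E\sum_{i\sim0}\varphi(\|X_i-X\|)\leq2\,\E\sum_{i\in N_0}\varphi(\|X_i-X\|).
\end{equation}
The expectation in (b) is thus at most $2\,\Pb(R_0>s)$. This tends to zero by the law of large numbers, since $\mu(\B(X,s))>0$ almost surely and $k/n\to0$.
\end{proof}

\begin{proposition}\label{pr:clique}
The vertex set $\{0,\ldots,n\}$ of the graph $\sim$ can be partitioned into at most $\gamma^2(n+1)/k$ cliques.
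\end{proposition}

\begin{proof}
Let $D_i=\max_{j\in N_i}\Delta_{ij}$, so that $i\sim j$ if and only if $\Delta_{ij}\leq\max(D_i,D_j)$. Repeat the following step until no vertex remains. Choose a remaining vertex $c$ with the smallest $D_c$, call it a centre, and remove it together with the remaining vertices adjacent to it.

A vertex $j$ removed with $c$ satisfies $\Delta_{cj}\leq\max(D_c,D_j)=D_j$. If two such vertices $j,l$ lie in the same class of $c$, then $\Delta_{jl}<\max(\Delta_{cj},\Delta_{cl})\leq\max(D_j,D_l)$, so $j\sim l$. The vertex $c$ can be added to any one of these $\gamma$ cliques. Each step therefore removes at most $\gamma$ cliques.

No two centres are adjacent. If $i\in N_c\cap N_{c'}$ for distinct centres in the same class of $i$, then $\Delta_{cc'}<\max(\Delta_{ic},\Delta_{ic'})\leq\max(D_c,D_{c'})$, a contradiction. Hence each index lies in $N_c$ for at most $\gamma$ centres $c$. As $\#N_c=k$, there are at most $\gamma(n+1)/k$ centres.
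\end{proof}

The next count is in the spirit of the well-separated pair decomposition of \citet{ck95}. We prove it with the farthest-first ordering of \citet{gonzalez85}.

\begin{proposition}\label{pr:branch}
Let $F\subset\R^d$ have at most $n$ points, let $\eta\in(0,1]$, and let $\rho$ be a positive function on $E\subset\R^d$. Suppose that for each $x\in E$ the ball $\B(x,\rho(x))$ contains two points of $F$ at distance more than $\eta\rho(x)$ from each other. Then $E$ is covered by at most $n(385/\eta)^d$ balls $\B(c,\rho(c)/8)$ with $c\in E$.
\end{proposition}

\begin{proof}
List $F$ as $f_1,f_2,\ldots$, where each $f_j$ with $j\geq2$ is a point farthest from $\{f_1,\ldots,f_{j-1}\}$. Let $\ell_j$ be that distance, and set $\ell_1=\infty$. The $\ell_j$ are nonincreasing. For every $s>0$, each point of $F$ is therefore within distance $s$ of some $f_j$ with $\ell_j>s$.

Fix $c\in E$ and apply this with $s=\eta\rho(c)/4$ to the two points given by the hypothesis. We obtain distinct points $f_i,f_j\in\B(c,5\rho(c)/4)$, say with $i<j$, and
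\[
\eta\rho(c)/4<\ell_j\leq\|f_i-f_j\|\leq3\rho(c).
\]
Thus $\rho(c)\geq\ell_j/3$ and $\|c-f_j\|\leq8\ell_j/\eta$. For a given $j\geq2$, Lemma~\ref{le:pack} allows at most $(1+384/\eta)^d$ terms of a separated sequence to satisfy these two inequalities. Sum over $j$ and use the second part of that lemma.
\end{proof}

The last ingredient describes least squares extrapolation from very unevenly spaced nodes.

\begin{proposition}\label{pr:ladder}
Let $k>q\geq1$, $C_0\geq1$, $H\geq1$ and $M\geq2^{q^2+q+1}C_0k^{q+1}H$. Suppose that
\begin{itemize}
\item $z_k\geq1$ and $z_i\geq Mz_{i+1}^{a+1}$ for $0\leq i<k$;
\item $w_1\geq\cdots\geq w_k>0$ and $w_{q+1}\leq C_0z_{q+1}^aw_k$;
\item $y\in\{0,1\}^k$ and $y_j\neq y_q$ for some $j>q$.
\end{itemize}
Then the univariate polynomial $P$ of degree at most $q$ that minimizes $\sum_{i=1}^kw_i(y_i-P(z_i))^2$ satisfies
\[
(-1)^q(1-2y_q)\,\big(P(z_0)-y_q\big)\geq H .
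\]
\end{proposition}

\begin{proof}
Replacing $y$ by $1-y$ if necessary, we may assume $y_q=0$. For $I\subset\{1,\ldots,k\}$, let $w_I=\prod_{i\in I}w_i$ and let $V_I>0$ be the product of the differences $z_i-z_j$ over $i<j$ in $I$. For $\#I=q+1$, let $P_I$ be the polynomial of degree at most $q$ that interpolates the data indexed by $I$. Cramer's rule and the Cauchy--Binet formula, applied to the normal equations, give Jacobi's identity (see \textit{e.g.} \citealp{bt90}):
\begin{equation}\label{eq:jacobi}
P(z_0)=\frac{\sum_{\#I=q+1}w_IV_I^2P_I(z_0)}{\sum_{\#I=q+1}w_IV_I^2}.
\end{equation}
By Lagrange's formula, the numerator equals
\[
\sum_{\#I=q+1}\ \sum_{j\in I}(-1)^{\#\{i\in I:\,i<j\}}\,y_j\,\tau(I,j),\qquad
\tau(I,j)=w_IV_IV_{I\setminus\{j\}}\prod_{i\in I\setminus\{j\}}(z_0-z_i).
\]
This sum has at most $k^{q+1}$ terms. Put
\[
J=\{1,\ldots,q\},\qquad u=\prod_{l=1}^qz_l^{q+1-l},\qquad v=\prod_{l=1}^qz_l^{q-l},\qquad\Theta=w_Jw_k\,u\,v\,z_0^q .
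\]
We have $z_i/2\leq z_i-z_j\leq z_i$ for $i<j$. For $I=\{i_1<\cdots<i_{q+1}\}$ this gives $V_I\leq\prod_lz_{i_l}^{q+1-l}\leq u$, and similarly $V_{I\setminus\{j\}}\leq v$. Moreover $w_I\leq w_Jw_{q+1}\leq C_0z_{q+1}^aw_Jw_k$.

The terms with $I\setminus\{j\}=J$ all have the sign $(-1)^q$ and satisfy $\tau(I,j)\geq2^{-q^2-q}\Theta$. At least one of them has $y_j=1$.

Consider any other term with $y_j=1$, so that $j\neq q$. If $J\not\subset I$, then $i_l\geq l+1$ for some $l\leq q$, and $V_I\leq u\,z_{l+1}/z_l$. If $J\subset I$, then $j\leq q-1$ and the $j$-th smallest element of $I\setminus\{j\}$ is $j+1$, so that $V_{I\setminus\{j\}}\leq v\,z_{l+1}/z_l$ with $l=j$. In both cases $z_{q+1}\leq z_{l+1}$, and hence
\[
\tau(I,j)\leq C_0\Theta\,z_{l+1}^{a+1}/z_l\leq C_0\Theta/M .
\]
By the choice of $M$, the numerator multiplied by $(-1)^q$ is at least $2^{-q^2-q-1}\Theta$. The denominator of \eqref{eq:jacobi} is at most $k^{q+1}C_0z_{q+1}^aw_Jw_ku^2$. Finally,
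\[
\frac{vz_0^q}{u}=\frac{z_0^q}{z_1\cdots z_q}\geq\frac{z_0}{z_1}\geq Mz_{q+1}^a .
\]
Therefore $(-1)^qP(z_0)\geq M/(2^{q^2+q+1}C_0k^{q+1})\geq H$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:band}}

We apply Proposition~\ref{pr:stone} to $A=\{i\geq1:\|X_i-X\|\leq b\}$. Condition (b) is immediate. Partition $\R^d$ into congruent cubes of diameter $b/2$. A ball of radius $b$ meets at most $C_d$ of them, where $C_d$ depends only on $d$. Let $n_i$ be the number of $j\neq i$ with $\|X_j-X_i\|\leq b$.

If $i\in A$, then $n_i\geq1$, so $n_i$ is at least half the number of points in the cube of $X_i$. Hence $\sum_{i\in A}1/n_i\leq2C_d$. By exchangeability $\E\langle g(X_i)\rangle=\E[g(X)\sum_{i\in A}1/n_i]$, and (a) follows.

For fixed integers $B$ and $B'$, the points with $n_i<B$ and $\|X_i\|\leq B'$ lie in $O(b^{-d})$ cubes, each holding at most $B$ points. Thus $\Pb(n_0<B,\ \|X\|\leq B')=O(1/(nb^d))$, which gives (c).

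Take $A_i=\{j\neq i:\|X_j-X_i\|\leq b/2\}$. By Lemma~\ref{le:lev}, the leverages of the points of one cube sum to at most $Q$. Therefore
\[
\sum_ih_in_i\leq\sum_j\ \sum_{i:\,\|X_i-X_j\|\leq b}h_i\leq(n+1)C_dQ ,
\]
and $\E[h_0\,\#A]\leq C_dQ$. By (c), $h_0\leq1/2$ with probability tending to one, and then $\lambda\leq2h_0/K(1/2)$. This proves (d). \qed

\subsection{Proof of Theorem~\ref{th:neg}}

\paragraph{Reduction to a curve.} If $d=1$ or $p$ is even, set $\psi(s)=(s,0,\ldots,0)$ and $q=p$. Otherwise set $\psi(s)=(s,s^2/2,0,\ldots,0)$ and $q=2p$. In both cases $\{P\circ\psi:P\in\Pi_p\}$ is the space of univariate polynomials of degree at most $q$. The integer $q$ is odd exactly when $d=1$ and $p$ is odd. For $0\leq s'<s\leq1$, direct computation gives
\begin{equation}\label{eq:curve}
s-s'\leq\|\psi(s)-\psi(s')\|\leq\sqrt2\,(s-s'),\qquad\frac1{\sqrt2}\leq-\frac{\partial}{\partial s'}\|\psi(s)-\psi(s')\|\leq\sqrt2 .
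\end{equation}
We take $X=\psi(T)$, where the law $\nu$ of $T$ is built below. Set $C_0=2^a\kappa^{-2}$ and $\theta_n=(k_n^+/n)^{1/2}$. Note that $n^{-3}<\theta_n<1$ and $\theta_n\to0$.

\paragraph{The design.} We build a tree of closed intervals, each with a mass. The root is $[0,1]$, with mass $1$ and depth $0$. The nodes $I_1,I_2,\ldots$ are processed in breadth-first order. A node $I_i$ of depth $l$ shares its mass equally among $B_i$ children, and $c_i$ denotes the mass of each child. With $c_0=1$, we take for $B_i$ a multiple of $4^{l+1}$ so large that $c_i<c_{i-1}/2$ and
\begin{equation}\label{eq:ci}
c_i<n^{-3}\quad\text{for every $n\geq2$ such that $\theta_n>c_{i-1}$ or $k_n^-<8^i$}.
\end{equation}
This is possible because there are only finitely many such $n$.

To place the children, write $I_i=[\alpha,\alpha+5\ell]$ and set
\[
M_i=2^{q^2+q+1}C_0\,c_i^{-(q+2)},\qquad s_1=1,\qquad s_{j+1}=M_i(2s_j)^{a+1}.
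\]
The children are the images of the intervals $[s_j,2s_j]$, $1\leq j\leq B_i$, under the map $z\mapsto\alpha+2\ell+\ell z/(2s_{B_i})$. They are disjoint and lie in the middle fifth of $I_i$. We call $z$ the local coordinate in $I_i$. Two points in distinct children, with local coordinates $z>z'$, satisfy $z\geq M_i(z')^{a+1}$.

Let $T$ be the limit point of a path that moves to a uniformly chosen child at each step. Its law $\nu$ is nonatomic and gives each node its prescribed mass. Let $T_0=T,T_1,\ldots,T_n$ correspond to $X_0,\ldots,X_n$.

\paragraph{A typical sample.} Call a node \emph{active} if its mass is at least $\theta_n$ and its children have mass at most $n^{-3}$. Active nodes are disjoint, so there are at most $1/\theta_n$ of them. Let $G_n$ be the event that
\begin{enumerate}
\item $T_0$ lies in an active node;
\item no child of an active node contains two of the points $T_0,\ldots,T_n$;
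\item at least $k_n^++1$ sample points lie to the left of $T_0$ in its active node.
\end{enumerate}
We claim that $\Pb(G_n)\to1$. The deepest node of mass at least $\theta_n$ that contains $T_0$ is active unless it is a node $I_i$ with $n^{-3}<c_i<\theta_n$. By \eqref{eq:ci}, at most one index $i$ satisfies these inequalities. Since $\theta_n\to0$, this index tends to infinity with $n$, and $\nu(I_i)\to0$. So the first requirement holds with probability tending to one. The second fails with probability at most $(n+1)^2n^{-3}$. In each active node, at most $k_n^++1$ of the points have fewer than $k_n^++1$ points of that node to their left. By exchangeability, $T_0$ is such a point with probability at most $(k_n^++1)/(\theta_n(n+1))\leq2\theta_n$. The claim follows.

\paragraph{The fit on a typical sample.} Take $n$ so large that $k_n^->q$. Suppose that $G_n$ holds, let $I_i$ be the active node of $T_0$, and let $z_0$ be the local coordinate of $T_0$. For $1\leq j\leq k_n^++1$, let $z_j$ and $y_j$ be the local coordinate and the label of the $j$-th sample point to the left of $T_0$. We call this point the $j$-th predecessor.

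Measure lengths in local units. By \eqref{eq:curve}, the sample points of $I_i$ to the left of $T_0$ are at distance at most $\sqrt2z_0$ from the query, and their distances increase from right to left. The sample points of $I_i$ to the right of $T_0$ are at distance at least $(M_i-1)z_0\geq2z_0$. Those outside $I_i$ are at distance at least $4s_{B_i}\geq2z_0$. Hence, for every $k\in[k_n^-,k_n^+]$, the $k+1$ nearest neighbours are the first $k+1$ predecessors, in order.

Indexed in this order, the weights satisfy $w_1\geq\cdots\geq w_k>0$. Assumption~\ref{as:K}, the second part of \eqref{eq:curve} and the bound $z_k-z_{k+1}\geq1$ give
\[
\frac{w_{q+1}}{w_k}\leq\kappa^{-2}\left(\frac{2(z_{q+1}-z_{k+1})}{z_k-z_{k+1}}\right)^a\leq C_0z_{q+1}^a .
\]
Along the curve, every minimizer in \eqref{eq:fit} coincides with the unique least squares polynomial of degree at most $q$ in $z$. In particular the estimate is determined.

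Let $F_n\subset G_n$ be the event that, in addition, $y_j\neq y_q$ for some $q<j\leq k_n^-$. Since $k\leq n\leq1/c_i$, Proposition~\ref{pr:ladder} applies on $F_n$ with $H=n$. On $F_n$, simultaneously for all $k\in[k_n^-,k_n^+]$, we obtain
\begin{equation}\label{eq:pred}
|\hat m(X)|\geq n-1,\qquad\hat g(X)=\begin{cases}y_q&\text{if $q$ is odd},\\1-y_q&\text{if $q$ is even}.\end{cases}
\end{equation}

\paragraph{Proof of (i).} Given the covariates, $Y,y_1,y_2,\ldots$ are independent Bernoulli variables with parameter $\pi$. As $k_n^-\to\infty$, we get $\Pb(F_n)\to1$. Moreover $\Pb(Y\neq y_q\mid G_n)=2\pi(1-\pi)$. The statement follows from \eqref{eq:pred}.

\paragraph{Proof of (ii).} Here $q$ is even. At each node of depth $l$, mark exactly a fraction $4^{-(l+1)}$ of the children, in any fixed way. Let $\xi_l$ indicate that the node of depth $l\geq1$ containing $T$ is marked. Given the earlier nodes of the path, $\xi_l$ is Bernoulli with parameter $4^{-l}$. Almost surely only finitely many $\xi_l$ are nonzero, and we set
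\[
Y=\sum_{l\geq1}\xi_l \pmod 2 .
\]
This is a Borel function of $X$, which we extend by zero where it is undefined. By \eqref{eq:pred}, it suffices to prove that $\Pb(G_n\setminus F_n)\to0$ and $\Pb(G_n,\ Y\neq y_q)\to0$.

An active node $I_i$ has $c_i\leq n^{-3}$, so the depths of the active nodes are bounded below by a sequence $l_n\to\infty$. On the other hand, an active node of depth $l\geq1$ has a parent $I_{i'}$ with $i'\geq l$, and its own mass is $c_{i'}\geq\theta_n>n^{-3}$. By \eqref{eq:ci}, $k_n^-\geq8^{i'}\geq8^l$.

Condition on the child of an active node, if any, that contains each of $T_0,\ldots,T_n$. This determines whether $G_n$ holds and, if so, which sample points are the predecessors. The points remain independent. If the active node of $T_0$ has depth $l$, the mark at depth $l+2$ makes each $y_j$ take each of the values $0$ and $1$ with probability at least $4^{-(l+2)}\geq(k_n^-)^{-2/3}/16$. Thus
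\[
\Pb(G_n\setminus F_n)\leq\Big(1-\tfrac1{16}(k_n^-)^{-2/3}\Big)^{k_n^--q}\longrightarrow0 .
\]

Finally, let $\Omega_n$ be the union of the marked nodes of depth greater than $l_n$, so that $\nu(\Omega_n)\leq4^{-l_n}$. On $G_n$, the point $T_0$ and its $q$-th predecessor share their nodes down to depth $l_n$. Their labels therefore agree unless one of them lies in $\Omega_n$. Each of the $n+1$ points is the $q$-th predecessor of at most one other. By exchangeability, the $q$-th predecessor of $T_0$ exists and lies in $\Omega_n$ with probability at most $\nu(\Omega_n)$. Hence $\Pb(G_n,\ Y\neq y_q)\leq2\cdot4^{-l_n}\to0$. \qed

\subsection{Proof of Theorem~\ref{th:char}}

\paragraph{(i) implies (ii).} By Propositions~\ref{pr:stone} and~\ref{pr:abc}, we need only show that $k\lambda$ is bounded in probability. Take $A_i=\{j\in N_i:\|X_j-X_i\|\leq R_i/2\}$. Since $w_j\geq K(1/2)>0$ on $A_0$, Lemma~\ref{le:lev} reduces the task to showing that $kh_0$ is bounded in probability. If $R_0=0$, all $k$ neighbours coincide with $X$ and $h_0=1/(k+1)$.

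Fix $\delta>0$. Call an index $i$ \emph{good} if $R_i>0$ and $\B(X_i,R_i/2)$ contains at least $\delta k$ of the points $X_0,\ldots,X_n$, counted with multiplicity. Let $\rho(y)$ be the $(k+2)$-th smallest of the distances from $y$ to these $n+1$ points. The function $\rho$ is $1$-Lipschitz and $\rho(X_i)=R_i$.

Consider a separated sequence of good points. If $y\in\B(c,\rho(c)/2)$ for a term $c$, then $\rho(c)/2\leq\rho(y)\leq3\rho(c)/2$. Thus $\rho(c)\geq2\rho(y)/3>0$ and $\|c-y\|\leq\rho(y)$. By Lemma~\ref{le:pack}, any $y$ lies in at most $25^d$ of the balls $\B(c,\rho(c)/2)$. The sequence therefore has at most $25^d(n+1)/(\delta k)$ terms, and at most that many balls $\B(c,\rho(c)/8)$ cover the good points.

If $X_i$ and $X_j$, with $i\neq j$, lie in one of these balls, then $R_i\geq7\rho(c)/8$ and $\|X_i-X_j\|\leq\rho(c)/4<R_i/2$. So $j\in A_i$. Lemma~\ref{le:lev} and exchangeability yield
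\begin{equation}\label{eq:good}
\E\big[h_0\ind\{0\text{ is good}\}\big]\leq\frac{25^dQ}{\delta k}.
\end{equation}

Now set $t=k/(2n)$ and condition on $X=x$. The open ball of radius $r_t(x)$ around $x$ has mass at most $t$. By Chebyshev's inequality, with probability at least $1-2/k$ it contains at most $k$ sample points, and then $R_0\geq r_t(x)$. If the ball $\B(x,r_t(x)/2)$ has mass at least $4\delta t$, the same inequality shows that it contains at least $\delta k$ sample points with probability at least $1-2/(\delta k)$. Together with \eqref{eq:good}, this gives, for $M\geq1$,
\[
\Pb(kh_0>M)\leq\frac{25^dQ}{\delta M}+\mu\big\{x:\mu(\B(x,r_t(x)/2))<4\delta t\big\}+\frac2k+\frac2{\delta k}.
\]
Let $n\to\infty$, then $M\to\infty$, then $\delta\to0$.

\paragraph{(ii) implies (iii).} Use the weights in \eqref{eq:W}, and zero weights when the fit is not determined.

\paragraph{(iii) implies (i).} Suppose that Assumption~\ref{as:D} fails, and let $\delta_j=j^{-(d+2)}$. There are $\varepsilon>0$ and $t_j\to0$ such that the sets
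\[
E_j=\big\{x:\mu(\B(x,r_{t_j}(x)/2))<\delta_jt_j\big\}
\]
have mass at least $\varepsilon$. We choose the $t_j$ so that $n_j=\lceil4j/t_j\rceil$ is strictly increasing. Set $k_{n_j}=j$, and $k_n=\lfloor\sqrt n\rfloor$ for all other $n$. This sequence is admissible.

Consider the sample size $n=n_j$, for which $4j\leq nt_j\leq5j$. Write $\rho=r_{t_j}$, which is positive on $E_j$. The intersection of $\{X\in E_j\}$ with each of the following three events has probability tending to zero.
\begin{enumerate}
\item The ball $\B(X,\rho(X))$ contains at most $j$ sample points. Given $X$, their number is binomial with mean at least $4j$, so Chebyshev's inequality bounds the probability by $1/j$.
\item The ball $\B(X,\rho(X)/2)$ contains a sample point. For $X\in E_j$, the probability is at most $n\delta_jt_j\leq5j\delta_j$.
\item The ball $\B(X,\rho(X))$ contains two sample points at distance more than $\rho(X)/j$ from each other. Given the sample, Proposition~\ref{pr:branch} covers the set of such $x\in E_j$ by at most $n(385j)^d$ balls $\B(c,\rho(c)/8)$ with $c\in E_j$. Each of them has mass less than $\delta_jt_j$. The probability is thus at most $5\cdot385^d/j$.
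\end{enumerate}
With probability at least $\varepsilon-o(1)$, we have $X\in E_j$ and none of these events occurs. The $j$ nearest neighbours are then within $\rho(X)/j$ of one another, and farther than $\rho(X)/2$ from $X$. Let $X_l$ be one of them. The affine function
\[
P(y)=\frac{(y-X_l)^\top(X-X_l)}{\|X-X_l\|^2}
\]
satisfies $P(X)=1$ and $|P(X_i)|\leq2/j$ for $i\in N_0$. If $\sum_iW_iP(X_i)=1$, the Cauchy--Schwarz inequality forces $\sum_iW_i^2\geq j/4$. For standard Gaussian responses independent of the covariates, $\sum_iW_iY_i$ is conditionally Gaussian with variance $\sum_iW_i^2$. It cannot tend to zero in probability, so (iii) fails. \qed

\subsection{Proof of Theorem~\ref{th:sym}}

The bound on the number of points comes from Lemma~\ref{le:cone}. Take $A_i=\{j:j\sim i\}$. Proposition~\ref{pr:clique} and Lemma~\ref{le:lev} give $\sum_{i=0}^nh_i\leq\gamma^2Q(n+1)/k$. By exchangeability, $\E h_0\leq\gamma^2Q/k$. If $k\geq2\gamma^2Q/\delta$, then with probability at least $1-\delta$ we have $h_0\leq\gamma^2Q/(\delta k)\leq1/2$, and hence $\lambda\leq2h_0$. This is \eqref{eq:lev}. It implies condition (d) of Proposition~\ref{pr:stone}, and Proposition~\ref{pr:abc} supplies the other three. \qed

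\subsection{Proofs of Corollaries~\ref{co:L2} and~\ref{co:rate}}

\paragraph{Corollary~\ref{co:L2}.} Apply Proposition~\ref{pr:stone} to the response $|Y|$, with degree zero and unit weights on $A$, for which $\lambda=1/\#A$. It shows that $S$ converges in probability to $\E[|Y|\mid X]\geq|m(X)|$. When the estimate is determined,
\[
|\bar m(X)-m(X)|\leq|\hat m(X)-m(X)|+(|m(X)|-S)_+ ,
\]
so $\bar m(X)\to m(X)$ in probability. For every $B>0$,
\[
\bar m(X)^2\leq S^2\leq B+\langle Y_i^2\ind\{Y_i^2>B\}\rangle .
\]
By (a), the last term has mean at most $C\,\E[Y^2\ind\{Y^2>B\}]$. Thus $\bar m(X)^2$ is uniformly integrable, and the convergence holds in mean square.

For binary $Y$, the excess risk is the mean of $|2m(X)-1|$ over the event that $\hat g(X)$ differs from the Bayes classifier. If the estimate is determined and $|\hat m(X)-m(X)|\leq\varepsilon$, a disagreement forces $|2m(X)-1|\leq2\varepsilon$. The excess risk is therefore at most $2\varepsilon+o(1)$ for every $\varepsilon>0$. \qed

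\paragraph{Corollary~\ref{co:rate}.} By \eqref{eq:lev}, the event $\mathcal E=\{\lambda\leq4\gamma^2Q/(\delta k)\}$ has probability at least $1-\delta/2$. Apply \eqref{eq:W} to $P_X$, noting that $P_X(X)=m(X)$. On $\mathcal E$ this gives
\[
\E[(\hat m(X)-m(X))^2\mid\mathcal G]\leq\lambda\Big(\sigma^2+L^2\sum_{i\sim0}\|X_i-X\|^{2\beta}\Big).
\]
Let $R'$ be the distance from $X$ to its $k$-th neighbour. By \eqref{eq:swap}, the sum has mean at most $2k\,\E[(R')^{2\beta}]$.

For $0<s\leq\sqrt d$, partition $[0,1]^d$ into at most $(2\sqrt d/s)^d$ cubes of diameter at most $s$. A point whose $k$-th neighbour is farther than $s$ lies in a cube holding at most $k$ of the $n+1$ points. By exchangeability, $\Pb(R'>s)\leq(s_0/s)^d$ with $s_0=2\sqrt d\,(k/n)^{1/d}$. This bound is trivial for $s>\sqrt d$. Integration gives $\E[(R')^{2\beta}]\leq s_0^{2\beta}d/(d-2\beta)$. The result follows from Markov's inequality at level $\delta/2$, applied to $(\hat m(X)-m(X))^2\ind_{\mathcal E}$. \qed

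\end{document}
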